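\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}
\newtheorem{ques}[thm]{Question}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Number of Oracle Calls in the Computation of\\ Strong Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The branch--and--bound method of Gatti, Rocco, and Sandholm searches for a \emph{strong Nash equilibrium} (SNE) by asking an oracle for Nash equilibria and pruning the Pareto dominated ones. They asked how many calls it needs in the worst case. We give lower bounds that hold however the equilibria and the dominating profiles are chosen. With two agents and $m$ actions each, $\Omega((1+\sqrt2)^m/\sqrt m)$ calls can be necessary. Up to a constant factor, this is the largest known number of equilibria of a non--degenerate game. For $m_1\times m_2$ games with $m_1\ge4$ fixed, the worst case of the welfare--maximizing version is $\Theta(m_2^{\lfloor m_1/2\rfloor})$. With three agents, degenerate games can force doubly exponentially many calls. By contrast, we solve the two--agent problem without an oracle, in time $2^m$ times a polynomial.
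\end{abstract}

\section{Introduction}

A \emph{strong Nash equilibrium} (SNE) is a strategy profile from which no coalition can move to the strict advantage of all its members~\cite{aumann}. Some games have none. Deciding existence is $\mathcal{NP}$--complete with two agents~\cite{cs,grs} and $\exists\mathbb{R}$--complete with three~\cite{bh}. Gatti, Rocco, and Sandholm~\cite{grs} attack the two--agent problem with an oracle for \emph{Nash equilibrium} (NE). Each NE returned by the oracle is tested. If some profile strictly Pareto dominates it, then everything dominated by that profile is pruned and the oracle is called again. The hope is that a few calls can replace the enumeration of all the NEs, and their experiments bear this out. They leave open how many calls are needed in the worst case, and how the method extends to more agents~\cite[Questions 6.2 and 6.1]{grs}.

To our knowledge, the growth of the number of calls has not been determined. Hardness results do not bound it, because the oracle already solves an $\mathcal{NP}$--hard problem. It is remarked in~\cite{grs}, without proof, that each rule for selecting the next subproblem makes one call per NE on some game. The instances in~\cite{hard} defeat support enumeration, but their SNE maximizes social welfare, so one welfare--maximizing call finds it. The closest results count NEs. Von Stengel~\cite{vs} constructed non--degenerate $m\times m$ games with $\Theta((1+\sqrt2)^m/\sqrt m)$ NEs, and Keiding~\cite{keiding} gave an upper bound of order $(3\sqrt3/2)^m/\sqrt m$. The gap between the bases $2.414$ and $2.598$ is still open; see~\cite{itv1}, and~\cite{itv2} for non--square games. However, a game with many NEs need not resist pruning, since one profile may dominate them all. We need NEs that are spread along the Pareto frontier and are closer to it than to each other.

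We obtain the following results.
\begin{itemize}
\item \emph{Square games}. We construct $m\times m$ games, with payoffs of polynomial length, on which every pruning algorithm makes $\Omega((1+\sqrt2)^m/\sqrt m)$ calls. No search order, objective function, or choice of dominating profiles avoids this. A larger base on non--degenerate games would improve von Stengel's bound.
\item \emph{Rectangular games}. For fixed $m_1\ge4$, the welfare--maximizing algorithm of~\cite{grs} makes $\Theta(m_2^{\lfloor m_1/2\rfloor})$ calls in the worst case, and no pruning algorithm does asymptotically better.
\item \emph{Pruning is not the best method}. With two agents and at most $m$ actions each, an SNE can be found or ruled out in time $2^m$ times a polynomial. Earlier algorithms enumerate up to $4^m$ support pairs~\cite{hard,braggion}, or all the extreme NEs~\cite{avis,grs}. For non--degenerate games, $2^{m}$ can be replaced by $2^{\min\{m_1,m_2\}}$.
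\item \emph{Three agents}. There are degenerate games with bounded integer payoffs on which pruning by coalitional deviations needs $2^{2^{\Omega(m)}}$ calls, although the problem is decidable in singly exponential time.
\end{itemize}

\section{Game--theoretic preliminaries}
\label{sec:prelim}

As in~\cite{grs}, agent $i$ has $m_i$ actions and utility array $U_i$. With two agents, we write a mixed strategy profile as $(\x,\y)$, and agent~1 chooses the row. The \emph{utility vector} of the profile is $v=(v_1,v_2)=(\x^TU_1\y,\x^TU_2\y)$, and its \emph{welfare} is $v_1+v_2$. An \emph{outcome} is the utility vector of a pure profile.

A \emph{deviation} consists of a nonempty coalition and one mixed strategy for each of its members. It \emph{refutes} a profile if every member strictly gains when the members switch to these strategies and the other agents do not move. An SNE is a profile that no deviation refutes, and an NE is one that no single--agent deviation refutes. An NE is \emph{quasi--strict} if every pure best response is played with positive probability. A two--agent game is \emph{non--degenerate} if no strategy has more pure best responses than it has actions in its support. Such games are dense, and they have finitely many NEs, all quasi--strict.

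A \emph{pruning algorithm} stores at most one deviation per oracle call. It reports that there is no SNE only when every NE is refuted by a stored deviation. Nothing else is restricted: the algorithm may use unlimited computation to choose its queries and deviations. For a game $G$ without an SNE, define
\[
\tau(G)=\text{the least number of deviations that together refute all the NEs of }G.
\]
This is finite by compactness, and it does not change when payoffs are normalized to $[0,1]$. Every pruning algorithm makes at least $\tau(G)$ calls on $G$.

Both algorithms of~\cite{grs}, spatial branch--and--bound and \emph{Iterated MIP 2StrongNash}, follow this scheme: they discard only utility vectors dominated by profiles found earlier. Their optional initialization \emph{init2} stores up to $m_1m_2$ pure profiles in advance. We allow this too, in which case the bound is $\tau(G)-m_1m_2$.

We use two simple tools. The first bounds $\tau$ from below.

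\begin{lem}
\label{lem:sep}
Let every outcome of a two--agent game have welfare at most $c$. If two NEs have utility vectors $v,v'$ with $v_1+v_2'>c$, then no deviation refutes both.
\end{lem}
\emph{Proof}. Only the two agents together can refute an NE. A utility vector that is componentwise at least $v$ and at least $v'$ has welfare above $c$, so no profile attains it. \hfill$\Box$

\medskip
By the same proof, our two--agent lower bounds survive if the algorithm may also prune weakly dominated vectors, or prune with correlated strategies.

The second tool removes the SNEs of a game while keeping its NEs. Let $G$ be a two--agent game whose outcomes have welfare at most $0$ and whose payoffs have absolute value less than $H$, where $H\ge1$. For $\delta\in[0,1]$, let $G^{\delta}$ be $G$ with one new row and two new columns:
\[
\begin{array}{r|c|c|c|}
 & \text{old columns} & \star_+ & \star_- \\ \hline
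\text{old rows} & G & 3H,\,-4H & 3H,\,-4H \\ \hline
\star & -4H,\,3H & \delta+H,\ \delta-H & \delta-H,\ \delta+H \\ \hline
\end{array}
\]

\begin{lem}
\label{lem:cap}
The game $G^\delta$ has the same NEs as $G$, and its outcomes have welfare at most $2\delta$. No NE with welfare less than $2\delta$ is an SNE of $G^\delta$. Every NE with welfare $0$ is a local maximizer of welfare in $G^\delta$.
\end{lem}
\emph{Proof}. The new actions are strictly dominated, and the new outcomes have welfare $-H$ or $2\delta$. Let $v$ be the utility vector of an NE and let $s=(v_1-v_2)/2$, so $|s|<H$. Row $\star$ and a mixture of $\star_+$ and $\star_-$ attain $(\delta+s,\delta-s)$. This gives each agent a gain of $\delta-(v_1+v_2)/2$. Finally, if the agents play new actions with probabilities $p,q\le1/2$, then the welfare is at most $-H\big(p(1-q)+q(1-p)\big)+2\delta pq\le0$. \hfill$\Box$

\medskip
To \emph{pad} a game, we append rows or columns one at a time, each with payoffs below all the existing ones. Padding preserves the NEs, their quasi--strictness, the maximum welfare, the local maximizers of welfare, and the absence of an SNE.

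\section{Oracle calls with 2 agents}

\subsection{Square games}

Our games are zero--sum except on the diagonal, where both agents suffer a large penalty. In some NEs the agents avoid the penalty altogether. In others they incur it so rarely that almost no welfare is lost.

\begin{exam}
In the game in Fig.~\ref{fig:small}, the profile $\x=(\frac34,\frac14,0)$, $\y=(\frac34,0,\frac14)$ is an NE with utility vector $(3,-3)$. Exchanging $\x$ and $\y$ gives an NE with $(-3,3)$. There is also the NE $\x=\y=(\frac{143}{144},\frac1{144},0)$, with $(-\frac1{12},-\frac1{12})$. After Lemma~\ref{lem:cap} is applied with $\delta=1$, there is no SNE, and by Lemma~\ref{lem:sep} each of these NEs needs its own deviation.
\end{exam}

\begin{figure}[h]
\[
\begin{array}{c|c|c|c|}
 & 0 & 1 & 2\\ \hline
0 & 0,\,0 & -12,\,12 & 12,\,-12\\ \hline
1 & 12,\,-12 & -1728,\,-1728 & -24,\,24\\ \hline
2 & -12,\,12 & 24,\,-24 & -1728,\,-1728\\ \hline
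\end{array}
\]
\caption{The game $\Gamma$ in the proof of Theorem~\ref{thm:square}, for $h=1$ and $K=12$.}
\label{fig:small}
\end{figure}

\begin{thm}
\label{thm:square}
Let $m\ge5$ and $h=\lfloor(m-3)/2\rfloor$. There is an $m\times m$ game $G$ without an SNE, with rational payoffs of $O(m^4)$ bits each, such that
\[
\tau(G)\ \ge\ D_h=\sum_{k=0}^h\binom hk\binom{h+k}k=\Theta\!\left(\frac{(1+\sqrt2)^m}{\sqrt m}\right).
\]
\end{thm}

The numbers $D_h$ are the central Delannoy numbers, and the estimate $D_h=\Theta((3+2\sqrt2)^h/\sqrt h)$ is classical. The words that index our NEs are, up to renaming, those that von Stengel~\cite{vs} obtains from cyclic polytopes. The new point is a game that realizes them with distinct utility vectors, all close to a straight Pareto frontier.

\medskip
\noindent\emph{Proof}. There are four steps.

\emph{Step 1: the game}. Let $d=2h$ and $a_i=3^i$. Define a skew--symmetric matrix $Z$, indexed by $0,\dots,d$, by
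\[
Z_{0j}=-Z_{j0}=(-1)^j,\qquad Z_{ij}=\frac{(-1)^{i+j}}{a_j-a_i}\qquad(1\le i,j\le d,\ i\ne j).
\]
Let $K$ be a large integer, fixed in Step~3, and let $W=\mathrm{diag}(1,K,\dots,K)$. The symmetric game $\Gamma$ has
\[
U_1=W\big(Z-\mathrm{diag}(0,K,\dots,K)\big)W,\qquad U_2=U_1^T.
\]
The outcomes at $(1,1),\dots,(d,d)$ have welfare $-2K^3$, and all the others have welfare $0$.

\emph{Step 2: the limit strategies}. Call a partition $(R,S,T)$ of $\{1,\dots,d\}$ \emph{admissible} if $|R|=|S|$ and every maximal run of consecutive integers in $T$ has even length. Parts may be empty. An admissible partition with $|R|=k$ is a word made of $k$ pieces $\mathsf R$, $k$ pieces $\mathsf S$, and $h-k$ pieces $\mathsf{TT}$. There are $\binom hk\binom{h+k}k$ such words, and so there are $D_h$ admissible partitions. Fix one, and expand in partial fractions
\[
F(z)=\frac{\prod_{i\in R}(z-a_i)}{\prod_{j\in S}(z-a_j)}=1+\sum_{j\in S}\frac{\beta_j}{z-a_j},
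\qquad
\beta_j=\frac{\prod_{i\in R}(a_j-a_i)}{\prod_{l\in S\setminus\{j\}}(a_j-a_l)}.
\]
The negative factors of $\beta_j$ correspond to the elements of $R\cup S$ above $j$. Both $d$ and the number of elements of $T$ above $j$ are even. Hence $\beta_j$ has sign $(-1)^j$.

Define $\bar\y$ by $\bar y_0=1$, $\bar y_j=(-1)^j\beta_j>0$ for $j\in S$, and $\bar y_j=0$ otherwise. Then
\begin{align}
(Z\bar\y)_i&=-(-1)^iF(a_i)=:g_i\qquad\text{for }i\in R\cup T,\label{eq:g}\\
(Z\bar\y)_0&=\sum_{j\in S}\beta_j=\sum_{j\in S}3^j-\sum_{i\in R}3^i=:\theta.\label{eq:theta}
\end{align}
The second equality in~(\ref{eq:theta}) compares the coefficients of $1/z$ in the two expressions for $F$, expanded at infinity. We have $g_i=0$ on $R$ and $g_i\ne0$ on $T$. Let $T^+=\{i\in T:g_i>0\}$.

Exchanging $R$ and $S$ replaces $F$ by $1/F$ and $\theta$ by $-\theta$. For $i\in T$ it replaces $g_i$ by $1/g_i$, so \emph{it leaves $T^+$ unchanged}. Thus the two agents are tempted by the same actions of $T$. In the next step, each deters the other by playing these actions with tiny probability.

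\emph{Step 3: the exact equilibria}. Let $\eps=1/K$. We look for a vector $\y$ with $y_0=1$, with unknown entries $y_j$ for $j\in S$ and $y_j=\eps w_j$ for $j\in T^+$, and with zeros elsewhere. If $\y\ge\mathbf 0$, then $W^{-1}\y/\sigma$ is a mixed strategy, where $\sigma=1+\eps\sum_{j\ge1}y_j$. Against this strategy, row $0$ earns $(Z\y)_0/\sigma$. Row $i\ge1$ earns that amount plus $Ke_i/\sigma$, where
\[
e_i=(Z\y)_i-y_i/\eps-\eps(Z\y)_0 .
\]

Impose $e_i=0$ for $i\in R\cup T^+$. This is a square linear system in the unknowns $y_j$ ($j\in S$) and $w_j$ ($j\in T^+$). Its coefficients are polynomials in $\eps$, because $y_i/\eps$ is $0$ on $R$ and $w_i$ on $T^+$. At $\eps=0$ its matrix is block triangular, with diagonal blocks $Z_{R,S}$ and minus the identity. The block $Z_{R,S}$ is a Cauchy matrix up to the signs of its rows and columns, so it is nonsingular. By~(\ref{eq:g}), the solution at $\eps=0$ is $y_j=\bar y_j$ and $w_j=g_j$. Therefore the following rational functions of $\eps$ are defined and positive at $\eps=0$:
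\begin{equation}
\label{eq:signs}
\begin{gathered}
y_j\ \ (j\in S),\qquad w_j\ \ (j\in T^+),\qquad -\eps e_i\ \ (i\in S),\qquad -e_i\ \ (i\in T\setminus T^+),\\
\sigma\pm\big((Z\y)_0-\theta\sigma\big).
\end{gathered}
\end{equation}
Their values there are $\bar y_j$, $g_j$, $\bar y_i$, $-g_i$, and $1$, respectively.

We now choose $K$. Multiply the equations by $\Lambda=\prod_{1\le i<j\le d}(a_j-a_i)\le3^{d^3}$, and let $\Delta(\eps)$ be the determinant of the resulting system. The system has order at most $d$. Its entries are integer polynomials of degree at most $2$ with coefficients of size $O(\Lambda)$. By Cramer's rule, both $\Delta$ and the product of $\Lambda\Delta$ with any function in~(\ref{eq:signs}) are integer polynomials with nonzero constant term. Their coefficients are bounded in absolute value by some $B=2^{O(d^4)}$ that does not depend on the partition. Such a polynomial keeps its sign for $0\le\eps<1/(B+1)$. So $K=2^{cd^4}$, for a suitable absolute constant $c$, makes all the functions in~(\ref{eq:signs}) positive for all the admissible partitions.

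Consequently, $W^{-1}\y/\sigma$ is a strategy of agent~2 with support $\{0\}\cup S\cup T^+$. The pure best responses to it are exactly $\{0\}\cup R\cup T^+$, and their utility is within $1$ of $\theta$. Now apply the same construction to $(S,R,T)$. Since the game is symmetric and $T^+$ is unchanged, we get a strategy of agent~1 with support $\{0\}\cup R\cup T^+$. The pure best responses to it are exactly $\{0\}\cup S\cup T^+$, and their utility is within $1$ of $-\theta$. The two strategies form a quasi--strict NE with
\begin{equation}
\label{eq:near}
v_1>\theta-1,\qquad v_2>-\theta-1.
\end{equation}

\emph{Step 4: separation}. Let $G$ be the game $\Gamma^{1}$ of Lemma~\ref{lem:cap}, with $H=2K^3$, padded to size $m\times m$. It has no SNE, and its outcomes have welfare at most $2$. Distinct partitions have distinct values of $\theta$, by the uniqueness of balanced ternary expansions. Each $\theta$ is a sum of an even number of odd multiples of $3$, so it is a multiple of $6$. For two partitions with $\theta>\theta'$, inequality~(\ref{eq:near}) gives $v_1+v_2'>\theta-\theta'-2\ge4$. By Lemma~\ref{lem:sep}, each of the $D_h$ NEs needs its own deviation. \hfill$\Box$

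\subsection{Rectangular games}

When agent~1 has few actions, we use a different construction. Each pair of rows selects one column from a long list, and the selections act as the digits of a number.

\begin{thm}
\label{thm:rect}
Let $2\le m_1\le m_2$, $r=\lfloor m_1/2\rfloor$, and $b=2\lfloor m_2/(2r)\rfloor$. There is an $m_1\times m_2$ game $G$ without an SNE, with rational payoffs of $O(m_2\log m_2)$ bits each, that has exactly $(b-1)^r$ NEs. They are all quasi--strict, and
\[
\tau(G)=(b-1)^r\ \ge\ \left(\frac{m_2}{4r}\right)^{r}.
\]
\end{thm}
\emph{Proof}. We first analyze one $2\times b$ block, and then combine $r$ copies of it.

\emph{Step 1: one block}. Let $K=2b^r$. In column $j\in\{1,\dots,b\}$, the outcomes of the upper and lower rows are, respectively,
\[
\left(\frac1j,\ -\frac1j\right)\qquad\text{and}\qquad\left(\frac1j+(-K)^j,\ -\frac1j-2K^j\right).
\]
All of them have welfare at most $0$. If the lower row has probability $p$, then column $j$ costs agent~2 the amount $1/j+2pK^j$, which is strictly convex in $j$. So agent~2 has a unique best response, except that columns $t$ and $t+1$ tie at
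\[
p=p_t=\frac1{2t(t+1)K^t(K-1)}\in(0,1),\qquad 1\le t\le b-1.
\]
Agent~1 strictly prefers the upper row against an odd column and the lower row against an even one. Agent~2 answers the upper row with the even column $b$ and the lower row with the odd column $1$. Hence no NE uses a single column.

Every NE therefore has $p=p_t$ for some $t$, and the indifference of agent~1 forces $y_t=K/(K+1)$ and $y_{t+1}=1/(K+1)$. Each $t$ does give a quasi--strict NE. Its utility vector is $(\alpha_t,-\gamma_t)$, where
\[
\alpha_t=\frac1t\left(1-\frac1{(t+1)(K+1)}\right),\qquad
\gamma_t=\frac1t\left(1+\frac1{(t+1)(K-1)}\right).
\]
Thus $1/\alpha_t=t+t/(tK+K+t)$ and $1/\gamma_t=t-t/(tK+K-t)$. Since $K>t$,
\begin{equation}
\label{eq:block}
t-\frac1K<\frac1{\gamma_t}<t<\frac1{\alpha_t}<t+\frac1K.
\end{equation}

\emph{Step 2: $r$ blocks}. Place blocks $k=0,\dots,r-1$ along the diagonal of a $2r\times rb$ game, with the payoffs of block $k$ multiplied by $b^{-k}$. All the other outcomes are $(0,0)$.

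In an NE, $v_1>0$, because agent~1 can play the upper row of a block used by agent~2. So every block used by agent~1 is also used by agent~2. All the columns of such a block give agent~2 negative utility, and so $v_2<0$. Then agent~1 uses every block, since otherwise agent~2 could obtain $0$. Hence both agents use every block, and their conditional strategies in block $k$ form one of the NEs of Step~1, say the one with index $t_k$.

Indifference between blocks forces agent~2 to give block $k$ probability $v_1b^k/\alpha_{t_k}$, and agent~1 to give it probability $|v_2|b^k/\gamma_{t_k}$. Conversely, these weights define a quasi--strict NE for every tuple $(t_0,\dots,t_{r-1})$. Put $\theta=\sum_kt_kb^k$. Summing the probabilities and using~(\ref{eq:block}) and $\sum_kb^k<K/2$, we get
\[
\theta-\frac12<\frac1{|v_2|}<\theta<\frac1{v_1}<\theta+\frac12.
\]

The vector $(1/\theta,-1/\theta)$ therefore strictly dominates $v$. It is attained by the upper row of block $0$ and a mixture of columns. Indeed, this row attains $(s,-s)$ for all $s\in[0,1]$ if $r>1$, and for all $s\in[1/b,1]$ if $r=1$. So there is no SNE.

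Distinct tuples give distinct integers $\theta$. If $\theta<\theta'$, then $v_1>1/(\theta+\frac12)\ge1/(\theta'-\frac12)>|v_2'|$. After padding, Lemma~\ref{lem:sep} with $c=0$ gives $\tau(G)=(b-1)^r$. Finally, $m_2/(4r)<(b+2)/4\le b-1$. \hfill$\Box$

\medskip
Neither lower bound relies on degeneracy. The NEs used in both proofs are quasi--strict and are the unique solutions of square indifference systems, so they move continuously under small changes of the payoffs. The inequalities used with Lemma~\ref{lem:sep} are strict, and the games that have an SNE form a closed set. Hence the bounds on $\tau$ hold on an open set of games, which contains non--degenerate ones.

\subsection{Upper bound}

We adapt the vertex--counting argument of Keiding~\cite{keiding} so that it covers games with a continuum of NEs. By the Upper Bound Theorem~\cite{mcmullen}, a polytope of dimension $m_1$ with at most $m_1+m_2$ facets has at most
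\[
\Phi=\binom{m_2+\lfloor m_1/2\rfloor}{m_2}+\binom{m_2+\lfloor(m_1-1)/2\rfloor}{m_2}
\]
vertices.

\begin{thm}
\label{thm:upper}
Iterated MIP 2StrongNash with welfare maximization makes at most $\Phi$ oracle calls on every $m_1\times m_2$ game.
\end{thm}
\emph{Proof}. The oracle maximizes welfare over the NEs not yet refuted, and the unpruned utility vectors form an upward closed set. So each returned vector is componentwise maximal among the utility vectors of NEs. No vector is returned twice, since the algorithm either stops or prunes it. Distinct maximal vectors have distinct values of $v_2$, and we count these values.

Add a constant to make $U_2$ positive, and let $P=\{\mathbf z\ge\mathbf 0:U_2^T\mathbf z\le\one\}$. Take an NE $(\x,\y)$ with a maximal vector $v$. Consider the face of $P$ on which $z_i=0$ whenever $x_i=0$, and $(U_2^T\mathbf z)_j=1$ whenever $y_j>0$. It contains $\x/v_2$ and does not contain $\mathbf 0$. Each of its points gives an NE $(\mathbf z/\one^T\mathbf z,\y)$ with vector $(v_1,1/\one^T\mathbf z)$. By maximality, $1/v_2$ is the minimum of $\one^T\mathbf z$ over the face, which is attained at a nonzero vertex of $P$. Thus at most $\Phi-1$ calls return an NE, and at most one does not. \hfill$\Box$

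\medskip
Theorems~\ref{thm:square}, \ref{thm:rect}, and~\ref{thm:upper} give the following.

\begin{cor}
\label{cor:main}
With either initialization, the worst--case number of calls of Iterated MIP 2StrongNash with welfare maximization is
\begin{itemize}
\item $\Omega((1+\sqrt2)^m/\sqrt m)$ and $O((3\sqrt3/2)^m/\sqrt m)$ on $m\times m$ games;
\item $\Theta(m_2^{\lfloor m_1/2\rfloor})$ on $m_1\times m_2$ games, for every fixed $m_1\ge4$.
\end{itemize}
The lower bounds hold for every pruning algorithm. Without init2, the second statement also holds for $m_1\in\{2,3\}$.
\end{cor}

\section{SNE finding without pruning}

We now show that the number of calls alone can exceed the total running time of a direct algorithm by an exponential factor. Call a two--agent profile \emph{aligned} if the outcomes that it reaches with positive probability lie on one line that is horizontal, vertical, or of negative slope. We use two published facts about two--agent games.
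\begin{itemize}
\item Every SNE is aligned (Braggion et al.~\cite{braggion}; see also~\cite{hard}).
\item With rational payoffs, one can decide in polynomial time whether a rational profile is an SNE~\cite{grs}.
\end{itemize}
The algorithms in~\cite{hard,braggion} use alignment as a preliminary test and then enumerate pairs of supports. We observe that, once the line is fixed, one support is enough.

\begin{thm}
\label{thm:alg}
Given a two--agent game with rational payoffs and encoding length $L$, one can find an SNE, or decide that there is none, in time $2^{\max\{m_1,m_2\}}L^{O(1)}$. If the game has finitely many NEs, all quasi--strict, then time $2^{\min\{m_1,m_2\}}L^{O(1)}$ suffices.
\end{thm}
\emph{Proof}. A \emph{candidate line} is a horizontal or vertical line through an outcome, or a line of negative slope through two distinct outcomes. There are $O(m_1^2m_2^2)$ of them, and every aligned profile is aligned on one of them.

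Fix a non--vertical candidate line $\ell$ and a nonempty set $I$ of rows. Let $J$ be the set of columns whose outcomes in the rows of $I$ all lie on $\ell$. Let $\mathsf{LP}(\ell,I)$ be the linear program that maximizes $v_1$ over strategies $\x$ supported in $I$, strategies $\y$ supported in $J$, and points $v\in\ell$, subject to
\[
U_1\y\le v_1\one,\qquad (U_1\y)_i=v_1\ \ (i\in I),\qquad U_2^T\x\le v_2\one .
\]
At a feasible point, the utility vector of $(\x,\y)$ lies on $\ell$ and has first coordinate $v_1$. Since $\ell$ is not vertical, it equals $v$. So $(\x,\y)$ is an aligned NE. Conversely, every NE aligned on $\ell$ with row support $I$ is feasible.

Let $(\x,\y,v)$ and $(\x',\y',v')$ be feasible. By the same reasoning, $(\x,\y')$ has utility vector $v'$. Hence $v_2'=\x^TU_2\y'\le v_2$, and by symmetry $v_2'=v_2$. So an optimal solution gives each agent at least as much as any feasible solution. If some feasible solution is an SNE, then so is every optimal one.

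For vertical lines we exchange the roles of the agents. Every SNE is then feasible for one of the programs, so Algorithm~\ref{alg:lines} is correct. This proves the first bound.

For the second, assume $m_1\le m_2$, and consider an NE aligned on a vertical line. Then $U_1$ is constant on its support. If agent~2 used two or more columns, then by quasi--strictness every small change of $\y$ within its support would give another NE. So agent~2 uses one column. For vertical lines it therefore suffices to enumerate single columns. \hfill$\Box$

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FORALL{candidate lines $\ell$ (with the agents exchanged if $\ell$ is vertical)}
  \FORALL{nonempty sets $I$ of rows}
    \IF{$\mathsf{LP}(\ell,I)$ is feasible}
      \STATE $(\x,\y,v)\longleftarrow$ an optimal vertex of $\mathsf{LP}(\ell,I)$
      \IF{$(\x,\y)$ is an SNE}
        \RETURN $(\x,\y)$
      \ENDIF
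    \ENDIF
  \ENDFOR
\ENDFOR
\RETURN $\mathsf{false}$
\end{algorithmic}
\caption{$\mathsf{findAlignedSNE}$}
\label{alg:lines}
\end{algorithm}

The second bound covers non--degenerate games and the games of Theorem~\ref{thm:rect}. For $m_1=\lfloor\log_2m_2\rfloor$, the latter are solved in polynomial time, while pruning needs $m_2^{\Omega(\log m_2)}$ calls.

One could instead keep pruning and strengthen the oracle with necessary conditions for SNE, as is done in~\cite{aaai} with Karush--Kuhn--Tucker conditions. Only the NEs that meet the conditions must then be refuted. With alignment as the condition, the base of the exponential becomes exactly $2$.

\begin{cor}
\label{cor:aligned}
On $m\times m$ games, $O(m^42^m)$ calls suffice if the oracle maximizes welfare over the aligned NEs not yet refuted. In the worst case, $\Omega(2^m/\sqrt m)$ calls are necessary for every pruning algorithm, even if it must refute only the aligned NEs that are local maximizers of welfare.
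\end{cor}
\emph{Proof}. As in Theorem~\ref{thm:upper}, the returned utility vectors are distinct and are maximal among those of aligned NEs. So each is the optimal vector of one of the $O(m^42^m)$ linear programs above. For the lower bound, take the $\binom{2h}h$ NEs with $T=\emptyset$ in the proof of Theorem~\ref{thm:square}. Their two supports share only action $0$, so all the outcomes that they reach have welfare $0$. These NEs are aligned, and they are local maximizers of welfare by Lemma~\ref{lem:cap}. No deviation refutes two of them. \hfill$\Box$

\section{Oracle calls with 3 agents}

With two agents, a continuum of NEs cannot push the number of calls beyond $\Phi$. With three, a curve of NEs can run along the Pareto frontier of a coalition at a doubly exponentially small distance. We borrow two standard devices: repeated squaring (see, e.g.,~\cite{ey}) and actions that test bilinear constraints (see, e.g.,~\cite{bh}).

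\begin{thm}
\label{thm:three}
For every $d\ge2$, there is a three--agent game $G$ without an SNE, with at most $4d+1$ actions per agent and integer payoffs in $[-16,12]$, such that $\tau(G)\ge2^{2^{d-1}-3}$.
\end{thm}
\emph{Proof}. We write $[\cdot]$ for the indicator of a condition.

\emph{Step 1: the game}. Agent~3 chooses a bit $c$ and an index $k\in\{0,\dots,d\}$, and always receives $0$. Agent~2 chooses a bit $b$ and an index $j\in\{0,\dots,d\}$. Agent~1 chooses a bit $a$, together with either no test or one of the $2d-1$ \emph{tests}
\[
1-4[k=1],\qquad [k=l]-[j=l],\qquad [j=k=l]-[k=l+1]\qquad(1\le l<d).
\]
Let $f=c\,[a=b=0]+[a=b=1]$. Without a test, agents~1 and~2 receive $(f,-f)$. With test $Q$, they receive $(f+Q,\,-f-2)$.

For each action $(c,k)$ of agent~3, we apply Lemma~\ref{lem:cap} to the game between agents~1 and~2, with $H=4$ and $\delta=[k=d]$. This defines $G$. Let $y_l$ and $z_l$ be the probabilities that $j=l$ and $k=l$, respectively. The payoffs added by the lemma are affine in $\delta$. So the lemma also applies for every fixed mixed strategy of agent~3, with $\delta=z_d$.

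\emph{Step 2: there is no SNE}. Consider an NE. Agents~1 and~2 use none of the added actions. If $z_d>0$, their welfare is at most $0<2z_d$. Suppose that $z_d=0$. Then some test has positive expectation, since otherwise $z_1\ge1/4$ and $z_{l+1}\ge y_lz_l\ge z_l^2$ for $1\le l<d$, which gives $z_d>0$. So agent~1 plays a test with probability $1$, and the welfare is at most $-1<2z_d$. In both cases, by Lemma~\ref{lem:cap}, coalition $\{1,2\}$ refutes the NE.

\emph{Step 3: a curve of NEs}. Let $y_l=z_l=2^{-2^l}$ for $1\le l\le d$, with the remaining probability on index $0$. Then every test has expectation $0$, and $\delta=2^{-2^d}$. For $t\in[0,1]$, let $c=1$ with probability $t$, and let each of $a$ and $b$ be $0$ with probability $1/(1+t)$. Bits are independent of indices, and agent~1 uses no test. Both values of $a$, and both values of $b$, give $f$ the expectation $t/(1+t)$. So this profile $\x^t$ is an NE, with utilities
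\[
\left(\frac t{1+t},\ -\frac t{1+t},\ 0\right).
\]

Agent~3 never gains, so only coalition $\{1,2\}$ can refute an NE. Fix a deviation of this coalition, and let $\psi(t)$ be the gain of agent~1 when it is applied to $\x^t$. Agent~1's utility after the deviation is affine in $t$. Hence $\psi''(t)=2/(1+t)^3\ge1/4$. The two gains sum to at most $2\delta$, so the deviation refutes $\x^t$ only if $0<\psi(t)<2\delta$.

Let $\eta=4\sqrt\delta$, and consider the multiples of $\eta$ in $[0,1]$. If the deviation refuted $\x^t$ at three of them, $t_1<t_2<t_3$, then $\psi''\ge1/4$ would give
\[
0<\psi(t_2)\le\max\{\psi(t_1),\psi(t_3)\}-\tfrac18(t_2-t_1)(t_3-t_2)<2\delta-\eta^2/8=0 .
\]
So each deviation refutes at most two of these NEs, and $\tau(G)\ge1/(2\eta)=2^{2^{d-1}-3}$. \hfill$\Box$

\medskip
By the last part of Lemma~\ref{lem:cap}, no deviation sufficiently close to $\x^t$ refutes it. The bound therefore persists if the oracle also imposes local efficiency conditions. On the other hand, the existence of an SNE with three agents is decidable in $\exists\mathbb R\subseteq\mathcal{PSPACE}$~\cite{bh,canny}, and hence in singly exponential time.

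\section{Conclusions and future work}

We bounded the number of oracle calls needed to rule out an SNE by pruning. With two agents and a fixed number $m_1\ge4$ of rows, our bounds are tight up to a constant factor. For square games they are not tight: they leave the same gap, between the bases $2.414$ and $2.598$, as the known bounds on the maximum number of NEs. They do show that pruning is exponentially worse in the worst case than a direct algorithm. Restricting the oracle to aligned NEs lowers the base to exactly $2$. With three agents and a continuum of NEs, pruning can need doubly exponentially many calls.

We leave three questions.

\begin{ques}
Is $\tau(G)\le(1+\sqrt2)^{m+o(m)}$ for every $m\times m$ game $G$ without an SNE?
\end{ques}

\begin{ques}
Can the existence of an SNE in an $m\times m$ game be decided in time $c^mL^{O(1)}$ for some $c<2$?
\end{ques}

\begin{ques}
Does the bound $2^{\min\{m_1,m_2\}}L^{O(1)}$ of Theorem~\ref{thm:alg} extend to all two--agent games?
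\end{ques}

\end{document}
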